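\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}^2_0}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Switching between two technologies in infinite horizon:\\ a short existence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Amami's existence theorem for discounted switching between two technologies, with constant positive costs, in infinite horizon. The two profit rates are given processes, adapted to a Brownian motion and square integrable for the discounted measure (for instance, bounded). A single variational inequality in a Hilbert space yields a continuous solution of the coupled Snell envelope equations, and with it an optimal strategy. No theorem on optimal stopping or on reflected backward equations is used.
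\end{abstract}

\noindent\textbf{Keywords:} Impulse control, optimal switching, infinite horizon, Snell envelope, variational inequality.

\section{Introduction}

In an impulse control problem, a decision maker acts on a random system at a sequence of stopping times and pays for each action. Here the decision maker is a firm with two technologies, and an action is a change from one to the other. The best expected gains $Y^1$ and $Y^2$, starting from each technology, should solve two optimal stopping problems, each having the value of the other in its reward. The difficulty is to solve this circular system and to show that the solution is continuous.

Bensoussan and Lions \cite{BL} treated Markovian impulse control by quasi-variational inequalities. Coupled Snell envelopes appear in the work of Bismut \cite{Bismut} on Dynkin games, and Cvitani\'c and Karatzas \cite{CK} related them to backward stochastic differential equations (BSDEs) with two reflecting barriers.

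Hamad\`ene and Jeanblanc \cite{HJ} solved the two-mode problem in finite horizon through a doubly reflected BSDE for $Y^1-Y^2$. Amami \cite{Amami} followed this route in infinite horizon, for bounded profits. She starts from the finite-horizon theory and lets the horizon grow, successively for equations with no barrier, one barrier and two barriers.

Djehiche, Hamad\`ene and Popier \cite{DHP} gave the most direct argument we know of. They allow at most $n$ switches, let $n$ increase, and then prove that the c\`adl\`ag limit has no jumps. El Asri \cite{ElAsri} carried this method to infinite horizon, and Martyr \cite{Martyr} to signed costs. It covers any finite number of modes, but rests on the continuous-time theory of Snell envelopes: existence and regularity, stability under increasing limits, the jumps in the Doob--Meyer decomposition, and the optimality of hitting times.

Stettner and Zabczyk \cite{SZ} constructed envelopes by penalization, and Aazizi and Ouknine \cite{AO} characterized the envelope so obtained by a stochastic variational inequality. Pennanen and Perkki\"o \cite{PP} proved the existence of optimal stopping times by functional analysis, without Snell envelopes.

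Our contribution is a simpler proof of the main result of \cite{Amami}: the existence of the continuous pair $(Y^1,Y^2)$ (Th\'eor\`eme 5.1 there), together with the resulting optimal strategy. We keep two technologies and constant positive costs, and weaken the boundedness of the profit rates $g^1,g^2$ to the square integrability condition $(\mathcal H)$ below. We look for the solution in the form
\[
Y^i_t=\EE\Big[\int_t^\infty e^{-\beta s}u^i_s\,ds\,\Big|\,\F_t\Big],
\qquad g^i\le u^i\le \max(g^1,g^2),
\]
and take the rates $(u^1,u^2)$ as the unknown. Every candidate is then continuous, and the unknown ranges over a bounded convex subset of a Hilbert space. One variational inequality selects the right rates, and the Snell envelope equations are checked directly. From stochastic analysis we need only It\^o's representation theorem, optional sampling and Doob's inequality. The variational inequality is solved in a few lines from Banach's fixed point theorem.

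The ingredients are classical. The Hilbert space lemma is due to Lions and Stampacchia \cite{LiS}. Bounding the reaction of an obstacle in advance, and recovering the constraint by a maximum principle, is an idea of Lewy and Stampacchia \cite{LeS}; for reflected BSDEs, a bound of this kind is in El Karoui et al.\ \cite{EKPPQ}. The positivity in Lemma \ref{lem:G} is the elementary case of Meyer's energy formula \cite{DM}. Only their combination into a construction of $(Y^1,Y^2)$ is, to our knowledge, new.

Section \ref{model} sets up the model. Section \ref{snell} reduces the control problem to one property of a pair of processes. Section \ref{tools} contains the two lemmas we need, and Section \ref{existence} constructs the pair. The appendix proves the Hilbert space lemma.

\section{Presentation of the model}\label{model}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ satisfying the usual conditions and carrying an $(\F_t)$-Brownian motion $W$. Let $(\F^W_t)$ be the augmented filtration of $W$, and put $\G_t=\F_{t-}$, $\G_0=\F_0$. Then $\F^W_t\subset\G_t\subset\F_t$. Stopping times may be infinite, with $\inf\emptyset=\infty$ and $e^{-\infty}=0$.

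The technologies are labelled $0$ and $1$. The state attached to technology $k$ is the strong solution of
\[
dX^k_t=b(k,X^k_t)\,dt+\sigma(k,X^k_t)\,dW_t,\qquad X^k_0=x\in\R,
\]
where $b(k,\cdot)$ and $\sigma(k,\cdot)$ are Lipschitz. The profit rate of this technology is $f(k,X^k_t)$, where $f$ is measurable. A change from $0$ to $1$ costs $c_{0,1}>0$, a change from $1$ to $0$ costs $c_{1,0}>0$, and $\beta>0$ is the discount rate. To match the numbering of $(Y^1,Y^2)$, we write
\[
g^1_t=f(0,X^0_t),\qquad g^2_t=f(1,X^1_t),\qquad c_1=c_{0,1},\qquad c_2=c_{1,0}.
\]
Throughout, $i\in\{1,2\}$ and $j=3-i$. We assume
\[
\EE\int_0^\infty e^{-\beta s}|g^i_s|^2\,ds<\infty,\qquad i=1,2. \tag{$\mathcal H$}
\]

A strategy is a nondecreasing sequence $\alpha=(\tau_n)_{n\ge-1}$ of $\G$-stopping times with $\tau_{-1}=0$. The technology in use is $\xi_t=1$ on $\bigcup_{n\ge0}[\tau_{2n},\tau_{2n+1})$ and $\xi_t=0$ elsewhere. The cost of the strategy is
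\[
c(\alpha)=\sum_{n\ge0}\big(c_1e^{-\beta\tau_{2n}}+c_2e^{-\beta\tau_{2n+1}}\big).
\]

\begin{defn}
The set $\A$ of admissible strategies consists of those with $\EE[c(\alpha)]<\infty$.
\end{defn}

For such a strategy $\tau_n\to\infty$ a.s. The discounted profit is always integrable, by $(\mathcal H)$. The problem is to maximize over $\A$ the expected gain
\[
K(\alpha)=\EE\Big[\int_0^\infty e^{-\beta s}f(\xi_s,X^{\xi_s}_s)\,ds-c(\alpha)\Big].
\]

\begin{rem}
The proof of Th\'eor\`eme 5.1 in \cite{Amami} takes $f$ bounded, which implies $(\mathcal H)$. The conditions $f>0$ and $c_{0,1}>c_{1,0}$ imposed there are not needed. That paper also introduces a diffusion whose coefficients follow $\xi$, but its theorem and its optimality argument are based on the two fixed processes $f(0,X^0)$ and $f(1,X^1)$. The same holds here: a strategy selects the profit that is collected, and does not act on $X^0$ or $X^1$.
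\end{rem}

We use the following sets.
\begin{itemize}
\item $\T$ is the set of $\G$-stopping times, and $\T_t=\{\theta\in\T:\theta\ge t\}$.
\item $\CC$ is the space of continuous $\F^W$-adapted processes $Y$ such that $\EE[\sup_t|Y_t|^2]<\infty$ and $Y_\infty:=\lim_{t\to\infty}Y_t=0$.
\item $\HH$ is the Hilbert space of $\F^W$-progressive processes, identified $dt\otimes d\PP$-a.e., whose norm is finite for the inner product
\[
\langle u,v\rangle=\EE\int_0^\infty e^{-\beta s}u_sv_s\,ds.
\]
\end{itemize}
The only property of the profit rates that we shall use is $g^1,g^2\in\HH$.

\section{Snell envelope}\label{snell}

The Snell envelope of a reward $U$ is the process $\esssup_{\theta\in\T_t}\EE[U_\theta\,|\,\F_t]$. The system attached to our problem is, for $i=1,2$ and $t\ge0$,
\begin{equation}\label{system}
Y^i_t=\esssup_{\theta\in\T_t}\EE\Big[\int_t^\theta e^{-\beta s}g^i_s\,ds-c_ie^{-\beta\theta}+Y^j_\theta\,\Big|\,\F_t\Big],
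\qquad Y^i_\infty=0 .
\end{equation}
Given $Y^1,Y^2\in\CC$ and $\gamma\in\T$, define the gap to the obstacle and its first zero after $\gamma$:
\begin{equation}\label{gap}
D^i_t=Y^i_t-Y^j_t+c_ie^{-\beta t},\qquad
\theta^i(\gamma)=\inf\{t\ge\gamma:D^i_t=0\}.
\end{equation}
Since $D^i$ is continuous and $\G$-adapted, $\theta^i(\gamma)\in\T$. The next proposition is the usual verification argument, as in \cite{HJ,DHP,Amami}.

\begin{pro}\label{verif}
Assume $(\mathcal H)$. Let $Y^1,Y^2\in\CC$ be such that, for $i=1,2$ and all $\gamma\le\theta$ in $\T$,
\begin{equation}\label{P}
\begin{gathered}
Y^i_\gamma\ge\EE\Big[\int_\gamma^\theta e^{-\beta s}g^i_s\,ds-c_ie^{-\beta\theta}+Y^j_\theta\,\Big|\,\F_\gamma\Big],\\
\text{with equality if }\theta=\theta^i(\gamma).
\end{gathered}
\end{equation}
Then $(Y^1,Y^2)$ solves \eqref{system}. Moreover, the strategy $\widehat\alpha$ given by
\begin{equation}\label{strategy}
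\widehat\tau_{-1}=0,\qquad
\widehat\tau_{2n}=\theta^1(\widehat\tau_{2n-1}),\qquad
\widehat\tau_{2n+1}=\theta^2(\widehat\tau_{2n})\qquad(n\ge0)
\end{equation}
is admissible, and $Y^1_0=K(\widehat\alpha)=\max_{\alpha\in\A}K(\alpha)$.
\end{pro}

\begin{proof}
Taking $\gamma=t$ gives \eqref{system}. Let $\alpha$ be any strategy. Apply \eqref{P} with $(i,\gamma,\theta)$ equal to $(1,\tau_{2k-1},\tau_{2k})$ and to $(2,\tau_{2k},\tau_{2k+1})$ for $0\le k\le n$, take expectations and add. As $Y^1_0$ is $\F^W_0$-measurable, hence constant, we get
\[
Y^1_0\ge\EE\Big[\int_0^{\tau_{2n+1}}e^{-\beta s}f(\xi_s,X_s^{\xi_s})\,ds
-\sum_{k=0}^n\big(c_1e^{-\beta\tau_{2k}}+c_2e^{-\beta\tau_{2k+1}}\big)+Y^1_{\tau_{2n+1}}\Big],
\]
with equality for $\widehat\alpha$. The first and last terms in the bracket are dominated by the integrable variable $\int_0^\infty e^{-\beta s}(|g^1_s|+|g^2_s|)\,ds+\sup_t|Y^1_t|$. For $\widehat\alpha$, the equality therefore bounds the expected costs uniformly in $n$, so $\widehat\alpha\in\A$. For any $\alpha\in\A$ we have $\tau_n\to\infty$ and $Y^1_{\tau_{2n+1}}\to0$ a.s. Dominated convergence gives $Y^1_0\ge K(\alpha)$, with equality for $\widehat\alpha$.
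\end{proof}

\section{Potentials and variational inequalities}\label{tools}

\subsection{Potentials}

The potential of $u\in\HH$ is the process
\[
(Gu)_t=\EE\Big[\int_t^\infty e^{-\beta s}u_s\,ds\,\Big|\,\F_t\Big].
\]

\begin{lem}\label{lem:G}
\begin{itemize}
\item[(i)] For $u\in\HH$, the potential $Gu$ has a version in $\CC$. For this version and all $\gamma\le\theta$ in $\T$,
\begin{equation}\label{dynkin}
(Gu)_\gamma=\EE\Big[\int_\gamma^\theta e^{-\beta s}u_s\,ds+(Gu)_\theta\,\Big|\,\F_\gamma\Big].
\end{equation}
\item[(ii)] $G$ is a bounded linear operator on $\HH$, and $\langle Gu,u\rangle\ge0$ for all $u\in\HH$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Put $I=\int_0^\infty e^{-\beta s}u_s\,ds$ and $J=\int_0^\infty e^{-\beta s}|u_s|\,ds$. By the Cauchy--Schwarz inequality, $\EE[J^2]\le\|u\|^2/\beta$. Thus $I\in L^2(\F^W_\infty)$. By It\^o's representation theorem \cite[Ch.~V, \S3]{RY}, any such variable can be written $I=\EE[I]+\int_0^\infty Z_s\,dW_s$, with $Z$ predictable for $\F^W$ and $\EE\int_0^\infty Z_s^2\,ds<\infty$. The process $M_t=\EE[I]+\int_0^tZ_s\,dW_s$ is continuous and $\F^W$-adapted. It is also an $(\F_t)$-martingale, bounded in $L^2$, with limit $I$. Hence
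\[
(Gu)_t=M_t-\int_0^te^{-\beta s}u_s\,ds .
\]
The right side belongs to $\CC$ by Doob's inequality, and \eqref{dynkin} is optional sampling for $M$.

(ii) We have $\EE[(Gu)_t^2]\le\EE[J^2]$ for every $t$, so $\|Gu\|\le\|u\|/\beta$. Since $u$ is adapted, Fubini's theorem gives
\[
\langle Gu,u\rangle
=\EE\int_0^\infty e^{-\beta t}u_t\int_t^\infty e^{-\beta s}u_s\,ds\,dt
=\tfrac12\,\EE[I^2]\ge0.\qedhere
\]
\end{proof}

\subsection{Variational inequalities}

The second tool is the following result of \cite{LiS}. A full proof is in the appendix.

\begin{lem}\label{lem:VI}
Let $C$ be a nonempty, closed, bounded, convex subset of a real Hilbert space $V$. Let $a\in V$, and let $B$ be a bounded linear operator on $V$ with $\langle Bw,w\rangle\ge0$ for all $w\in V$. Then there is $u\in C$ such that
\[
\langle Bu+a,\,v-u\rangle\ge0\qquad\text{for all }v\in C.
\]
\end{lem}

\section{Existence of $(Y^1,Y^2)$}\label{existence}

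\begin{thm}\label{main}
In the model of Section \ref{model}, under $(\mathcal H)$, the system \eqref{system} has a solution $(Y^1,Y^2)$ with continuous paths and $\EE[\sup_t|Y^i_t|^2]<\infty$, $i=1,2$. The corresponding strategy \eqref{strategy} is admissible and optimal, and its expected gain is $Y^1_0$.
\end{thm}

\begin{proof}
By Proposition \ref{verif}, it is enough to find $Y^1,Y^2\in\CC$ satisfying \eqref{P}.

\medskip\noindent\emph{1. Choice of the rates.}
Let $m=\max(g^1,g^2)$. In $V=\HH\times\HH$ take
\begin{gather*}
C=\{(u^1,u^2):\ g^i\le u^i\le m,\ i=1,2\},\\
Bu=\big(G(u^1-u^2),\,G(u^2-u^1)\big),\qquad a_t=(c_1e^{-\beta t},\,c_2e^{-\beta t}).
\end{gather*}
The set $C$ is nonempty, closed, bounded and convex. By Lemma \ref{lem:G}, $B$ is bounded and $\langle Bu,u\rangle=\langle G(u^1-u^2),u^1-u^2\rangle\ge0$. Let $u\in C$ be given by Lemma \ref{lem:VI}, and set
\[
Y^i=Gu^i\in\CC .
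\]
In the notation \eqref{gap}, $Bu+a=(D^1,D^2)$, so $\sum_i\langle D^i,v^i-u^i\rangle\ge0$ for every $v\in C$. Choose $v^i=g^i$ on $\{D^i>0\}$ and $v^i=m$ elsewhere. Both products $D^i(v^i-u^i)$ are then nonpositive, so both vanish. Thus, $dt\otimes d\PP$-a.e.,
\begin{equation}\label{alternative}
u^i=g^i\ \text{ on }\{D^i>0\},\qquad u^i=m\ \text{ on }\{D^i<0\}.
\end{equation}

\medskip\noindent\emph{2. The gaps are nonnegative.}
Fix $t$ and let $\theta=\inf\{s\ge t:D^i_s\ge0\}$. Then $D^i_\theta\ge0$, because $D^i$ is continuous and $D^i_\infty=0$. On $[t,\theta)$ we have $D^i<0$, hence $u^i=m\ge u^j$ a.e. Since $D^i=G(u^i-u^j+\beta c_i)$, formula \eqref{dynkin} gives
\[
D^i_t=\EE\Big[\int_t^\theta e^{-\beta s}(u^i_s-u^j_s+\beta c_i)\,ds+D^i_\theta\,\Big|\,\F_t\Big]\ge0 .
\]
By continuity, almost surely $D^i_t\ge0$ for all $t$.

\medskip\noindent\emph{3. Proof of \eqref{P}.}
For $\gamma\le\theta$ in $\T$, formula \eqref{dynkin} for $Y^i=Gu^i$ reads
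\begin{align*}
Y^i_\gamma
={}&\EE\Big[\int_\gamma^\theta e^{-\beta s}g^i_s\,ds-c_ie^{-\beta\theta}+Y^j_\theta\,\Big|\,\F_\gamma\Big]\\
&+\EE\Big[\int_\gamma^\theta e^{-\beta s}(u^i_s-g^i_s)\,ds+D^i_\theta\,\Big|\,\F_\gamma\Big].
\end{align*}
The second line is nonnegative, since $u^i\ge g^i$ and $D^i\ge0$. If $\theta=\theta^i(\gamma)$, then $D^i_\theta=0$ and $D^i>0$ on $[\gamma,\theta)$, so the second line vanishes by \eqref{alternative}.
\end{proof}

\begin{rem}
The doubly reflected BSDE from which \cite[Section 5]{Amami} starts is now a consequence. Put $Y=Y^1-Y^2$, $dK^+_t=(u^1_t-g^1_t)\,dt$ and $dK^-_t=(u^2_t-g^2_t)\,dt$. Let $Z$ be the integrand attached to $u^1-u^2$ in the proof of Lemma \ref{lem:G}. Then
\[
Y_t=\int_t^\infty e^{-\beta s}\big((g^1_s-g^2_s)\,ds+dK^+_s-dK^-_s\big)-\int_t^\infty Z_s\,dW_s .
\]
Step 2 says that $-c_{0,1}e^{-\beta t}\le Y_t\le c_{1,0}e^{-\beta t}$. By \eqref{alternative}, $K^+$ increases only when $Y$ is on the lower barrier, and $K^-$ only when it is on the upper one. The auxiliary results of \cite[Section 4]{Amami} for other barriers and drivers are neither needed nor reproved here.
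\end{rem}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:VI}]
We use the regularization of \cite{LiS} and a convergence argument of Crandall and Pazy \cite{CP}. Let $\Pi$ be the projection onto $C$. It is $1$-Lipschitz, and $\langle\Pi z-z,v-\Pi z\rangle\ge0$ for all $z\in V$ and $v\in C$. For $\varepsilon,\rho>0$ and $w\in V$,
\[
\|w-\rho(Bw+\varepsilon w)\|^2\le\big(1-2\rho\varepsilon+\rho^2(\|B\|+\varepsilon)^2\big)\|w\|^2 .
\]
So, given $\varepsilon$, the map $w\mapsto\Pi\big(w-\rho(Bw+\varepsilon w+a)\big)$ is a strict contraction of $C$ when $\rho$ is small. Its fixed point $u_\varepsilon$ satisfies
\begin{equation}\label{eps}
\langle Bu_\varepsilon+\varepsilon u_\varepsilon+a,\,v-u_\varepsilon\rangle\ge0\qquad\text{for all }v\in C.
\end{equation}
Let $0<\delta<\varepsilon$. Take $v=u_\delta$ in \eqref{eps}, and add the same inequality with $\varepsilon$ and $\delta$ exchanged. As $\langle Bw,w\rangle\ge0$, we obtain
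\[
0\ge2\langle\varepsilon u_\varepsilon-\delta u_\delta,\,u_\varepsilon-u_\delta\rangle
=(\varepsilon+\delta)\|u_\varepsilon-u_\delta\|^2-(\varepsilon-\delta)\big(\|u_\delta\|^2-\|u_\varepsilon\|^2\big).
\]
Hence $\|u_\varepsilon-u_\delta\|^2\le\|u_\delta\|^2-\|u_\varepsilon\|^2$. In particular $\|u_\varepsilon\|^2$ is nondecreasing as $\varepsilon\downarrow0$, and it converges because $C$ is bounded. The same inequality then shows that $(u_\varepsilon)$ is Cauchy. Its limit $u$ lies in $C$, and letting $\varepsilon\downarrow0$ in \eqref{eps} finishes the proof.
\end{proof}

\end{document}
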